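# OOD Recall Guarantees for an Arbitrary Novel Class under Label Shift and Their Exact Price

Claude

*Autonomous unpublished manuscript*

## Abstract

A set-valued classifier declares an observation out-of-distribution (OOD) by returning the empty set. When several normal classes change their proportions, existing optimality guarantees for this decision restrict the OOD distribution, which the data do not identify. In this article, we remove that restriction and determine the cost. We assume that the $K$ normal classes keep their class-conditional distributions, that labeled normal data and unlabeled target data are available, and that decisions may be randomized. We construct a detector that rejects each normal class with probability at most $\gamma$ and matches the recall of an oracle that knows the OOD distribution and works at level $\gamma/K$. The guarantee holds up to an estimation error governed by the complexity of the oracle's hypothesis class and by the OOD proportion. The factor $K$ is exact in the worst case: with unlimited data, the minimax loss of recall against an oracle at level $\alpha$ is $[1-\gamma/\min\{K\alpha,1\}]_+$. The same detector automatically pays a smaller factor when the normal classes are separated. Additionally, a factor arbitrarily close to $K+1$ is attained with polynomially many calls to a constrained empirical risk minimizer.

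## 1 Introduction

A classifier deployed in the open world meets two kinds of change. Familiar classes become more or less common, and observations arrive that belong to none of them. A diagnostic system, for instance, sees seasonal changes in the prevalence of known diseases and occasionally a new disease. Set-valued classification suits this situation. It reports several labels for an ambiguous observation and none for an unfamiliar one, and its class-specific accuracy does not depend on the class proportions.

Balanced and Conformal Optimized Prediction Set (BCOPS) (Guan & Tibshirani, 2022), Generalized Prediction Set (GPS) (Wang & Qiao, 2023), and DeepGPS (Wang & Qiao, 2024) use unlabeled target data to minimize the prediction set size subject to class-specific accuracy. Their optimality theory concerns the size. It does not cover the OOD recall, the probability of returning the empty set on an OOD observation. Wang & Qiao (2024) close by asking for a method with guaranteed recall, and they expect that it will need assumptions on the OOD data.

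No method can promise a fixed high recall, since the OOD class may coincide with a normal class. The meaningful benchmark is an oracle that knows the OOD distribution. For one normal class, Blanchard et al. (2010) showed that this oracle can be matched without any assumption on that distribution. With several classes, an excess of target observations in some region may be either a new class or an old class that has become more common. Different explanations of the same data then call for different rejection regions. Existing optimality results remove this ambiguity by assumption (Sanderson & Scott, 2014; Garg et al., 2022; Liu et al., 2025).

We instead compete with the oracles of all explanations at once. We assume only unchanged class-conditional distributions and i.i.d. labeled and unlabeled samples, and we allow randomized decisions. There are three contributions. First, one detector with class-specific false rejection rate $\gamma$ matches the oracle at level $\gamma/K$ for every OOD distribution, up to an explicit estimation error. The factor drops to $1/\sigma$ when mixtures of disjoint groups of normal classes can be told apart with advantage $\sigma$. Second, the factor $K$ cannot be reduced in the worst case, even with unlimited data and a known OOD proportion, and we compute the minimax loss of recall exactly. Third, a reweighting algorithm attains a factor arbitrarily close to $K+1$ with polynomially many calls to a constrained empirical risk minimizer, and it estimates no class proportions. Either detector can be added to any set-valued classifier without enlarging its prediction sets.

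## 2 Related Work

In this section, we fix the terminology and review the closest results. We write $[K]=\{1,\ldots,K\}$, $[t]_+=\max\{t,0\}$, and $Mu=\int u\,dM$ for a measure $M$. The point mass at $x$ is $\delta_x$.

### 2.1 Set-valued Classification

A set-valued classifier maps $x\in\mathcal X$ to a set $\phi(x)\subset[K]$. Its class-specific errors are $\mathbb P(k\notin\phi(X)\mid Y=k)$, and its size is $\mathbb E|\phi(X)|$. Lei (2014) and Sadinle et al. (2019) minimize the size under error constraints in the closed world. BCOPS, GPS, and DeepGPS measure the size under the target distribution, which encourages empty sets on OOD observations. Section 5 shows that this objective alone gives no recall guarantee.

### 2.2 Out-of-distribution Detection with Unlabeled Data

Without target data, OOD detection is not learnable in general (Fang et al., 2022). Blanchard et al. (2010) observed that testing a single normal distribution against the target is equivalent to testing it against the OOD distribution. Katz-Samuels et al. (2022) and Marandon et al. (2024) build on this reduction. Liu et al. (2018) calibrate a fixed score to a prescribed recall, given the OOD proportion or an upper bound on it. In these works, the normal data have the same distribution in both samples.

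Sanderson & Scott (2014) pointed out that the Neyman–Pearson analysis of Blanchard et al. had not been extended to several classes, and they proved consistency under an irreducibility condition. Garg et al. (2022) identify the model through regions that the OOD class avoids, while Liu et al. (2025) use a parametric density ratio. Wald & Saria (2023) treat other shifts by limiting the growth of rare events. Choi (2026) protects a selection rule against all mixtures compatible with the data, in a setting where every class distribution is known. To our knowledge, no earlier result compares recall with an oracle's under unknown label shift and an unrestricted OOD distribution.

Our tools are classical. We use Helly's theorem (Helly, 1923), the idea behind similar tests of equalizing rejection rates over a composite null (Lehmann & Romano, 2005), barycentric spanners (Awerbuch & Kleinberg, 2008), and the Frank–Wolfe recursion (Frank & Wolfe, 1956; Jaggi, 2013).

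## 3 Methodology

In this section, we define the benchmark and the detectors. Let $P_1,\ldots,P_K$ be the distributions of the normal classes on a measurable space $\mathcal X$, and let $Q$ be the target distribution.

**Assumption 1.** *$Q=\pi_0P_0+\sum_{k=1}^K\pi_kP_k$ for an unknown distribution $P_0$ and unknown proportions $\pi_k\ge0$ with $\pi_0>0$.*

**Assumption 2.** *We observe independent i.i.d. samples of size $n_k$ from each $P_k$, $k\in[K]$, and of size $n$ from $Q$. Their empirical distributions are $\hat P_k$ and $\hat Q$.*

**Remark 1.** *This is the setting of DeepGPS. The OOD distribution $P_0$ may contain many novel classes and may overlap the normal classes in any way. Any choice of $P_0$ and of the proportions that reproduces a given $Q$ is called a compatible model.*

**Detectors and the Oracle.** A detector is a measurable function $u:\mathcal X\to[0,1]$ that gives the probability of rejecting $x$ as OOD. Its level and recall are
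$$\mathrm{Lev}(u):=\max_{k\in[K]}P_ku,\qquad \mathrm{Rec}(u):=P_0u .$$
Let $\mathcal H$ be a class of detectors that contains the constants $0$ and $1$. We adopt the usual measurability conventions and require the restriction of $\mathcal H$ to any finite set to be closed, which is automatic for binary functions. For example, $\mathcal H$ may consist of the constants and the indicators $\mathbb 1\{\phi(x)=\emptyset\}$ of a family of networks. Define
$$\mathcal C_m:=\mathrm{conv}\{\max(h_1,\ldots,h_m):h_1,\ldots,h_m\in\mathcal H\},$$
so that $\mathcal C_1\subset\mathcal C_2\subset\cdots$. The oracle recall at level $\alpha\ge0$ is
$$\mathrm{Rec}^*(\alpha):=\sup\{P_0\psi:\psi\in\mathcal C_1,\ \mathrm{Lev}(\psi)\le\alpha\},$$
and we set $\mathrm{Rec}^*(\alpha)=0$ for $\alpha<0$. Scaling a detector shows that
$$\mathrm{Rec}^*(t\alpha)\ge t\,\mathrm{Rec}^*(\alpha)\qquad(t\le1,\ \alpha>0).\tag{1}$$
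The empirical version of the oracle's feasible set is $\hat{\mathcal C}(\alpha):=\{\psi\in\mathcal C_1:\max_k\hat P_k\psi\le\alpha\}$.

**Objective Function.** For a candidate vector $b\in[0,1]^K$ of normal proportions with $\sum_kb_k\le1$, put $\hat L_b:=\hat Q-\sum_kb_k\hat P_k$. At the true vector $\pi=(\pi_1,\ldots,\pi_K)$, this estimates the nonnegative measure $\pi_0P_0$. We therefore retain the candidates for which $\hat L_b$ is nearly monotone:
$$\hat{\mathcal B}:=\{b:\ \hat L_bu\ge\hat L_bv-4\varepsilon\ \text{ for all }u,v\in\mathcal C_{K+1}\text{ with }u\ge v\}.$$
The tolerance $\varepsilon$ is given in Section 4. For a prescribed level $\gamma\in(0,1)$, let $(\hat\alpha,\hat u)$ solve
$$\max_{\alpha\in[0,1],\ u\in\mathcal C_{K+1}}\alpha\quad\text{subject to}\quad\begin{cases}\hat P_ku\le\gamma-\varepsilon&\text{for all }k\in[K],\\ \hat L_bu\ge\hat L_b\psi-4\varepsilon&\text{for all }b\in\hat{\mathcal B},\ \psi\in\hat{\mathcal C}(\alpha).\end{cases}\tag{2}$$
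Thus $\hat\alpha$ is the largest level at which one detector can match the oracles of all retained candidates.

**Insight behind the Factor $K$.** The oracles of any $K$ candidates at level $\gamma/K$ can be matched by taking the union of their rejection regions. There may be a continuum of candidates, but each constraint in (2) is a half-space in the $K+1$ coordinates $(\hat Qu,\hat P_1u,\ldots,\hat P_Ku)$. By Helly's theorem, an obstruction would involve at most $K+1$ constraints. One of them must be a level constraint, because rejecting everything satisfies every candidate. This leaves at most $K$ candidates, which the union handles.

**Adaptive Weights and Spanners.** We do not know how to solve (2) efficiently. Our second detector avoids $\hat{\mathcal B}$ altogether. It uses only a *solver* that maximizes a weighted sum $\sum_iw_i\psi(x_i)$ over $\psi\in\hat{\mathcal C}(\alpha)$, for given real weights on the sample points. This is weighted empirical risk minimization with class-specific constraints.

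Fix $\eta\in(0,1]$ and put $\beta=(1+\eta)^2/(2\eta)$. Define $\Phi$ on $[0,\infty)$ by
$$\Phi(0)=0,\qquad\Phi'(t)=\min\{1+\eta,\ \beta[1-t]_+\}.$$
This function is concave and equals $1$ on $[1,\infty)$. Starting from $z_0=0$, repeat the following steps for $t=0,\ldots,T-1$.

1. Set the weight function $\omega_t=\Phi'(z_t)$, and assign to each $\psi$ the vector
$$v_t(\psi)=\big(\hat Q(\omega_t\psi),\hat P_1(\omega_t\psi),\ldots,\hat P_K(\omega_t\psi)\big).$$
2. Find $\psi_{t,0},\ldots,\psi_{t,K}\in\hat{\mathcal C}(\alpha)$ such that every $\psi\in\hat{\mathcal C}(\alpha)$ satisfies $v_t(\psi)=\sum_ic_iv_t(\psi_{t,i})$ for some $|c_i|\le1+\eta$. Such a collection is an approximate barycentric spanner.
3. Set $y_t=(1+\eta)\sum_i\psi_{t,i}$ and $z_{t+1}=z_t+\frac{2}{t+2}(y_t-z_t)$.

The output is $\hat u_T=\Phi(z_T)$. The weights discount observations that are already rejected. Up to sampling error, the spanner makes $y_t$ at least as good a direction as the oracle under every compatible model, so one sequence of iterates serves all of these models.

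**Prediction Sets.** Given a detector $u$ and a set-valued classifier $\phi_0$ with class-specific errors at most $\gamma_0$, report
$$\phi(x)=\emptyset\ \text{ with probability }u(x),\qquad\phi(x)=\phi_0(x)\ \text{ otherwise}.\tag{3}$$
Then $\phi$ has class-specific errors at most $\gamma_0+\mathrm{Lev}(u)$, size at most that of $\phi_0$, and OOD recall at least $\mathrm{Rec}(u)$.

## 4 Learning Theory

In this section, we state the recall guarantee, its optimality, and its computational version. The proofs are in Appendix A. Fix $\delta\in(0,1)$, and let $\vartheta$ be a number such that
$$\vartheta\ge2\mathfrak R_N(\mathcal H)+\sqrt{\frac{1}{2N}\log\frac{4(K+1)}{\delta}}$$
for each of the $K+1$ samples. Here $N$ is the size of the sample and $\mathfrak R_N$ is the Rademacher complexity under its distribution. Put $\varepsilon=(K+1)\vartheta$. For a binary class of VC dimension $d$, one may take $\vartheta=\mathcal O\big(\sqrt{(d+\log(2K/\delta))/n_{\min}}\big)$, where $n_{\min}$ is the smallest sample size.

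The guarantee improves when the normal classes are distinguishable. For a set $D\subset[K]$ of classes that may be confused with one another, define
$$\sigma_D:=\inf_{I,M,M'}\ \sup_{h\in\mathcal H}\,(Mh-M'h).$$
The infimum runs over nonempty $I\subset[K]\setminus D$ with $I\ne[K]$, mixtures $M$ of the normal classes in $I$, and mixtures $M'$ of the normal classes outside $I$. If there is no such $I$, set $\sigma_D=1$. Let
$$\kappa:=\min_{D\subset[K]}\frac{\min\{|D|+1,K\}}{\sigma_D},\qquad\text{so that}\qquad1\le\kappa\le\min\{K,1/\sigma_\emptyset\}.$$
This number depends only on $\mathcal H$ and the normal classes, and Problem (2) does not need to know it.

**Theorem 1.** *Under Assumptions 1 and 2, suppose that $\varepsilon\le\gamma$. Problem (2) has a solution, and with probability at least $1-\delta$,*
$$\mathrm{Lev}(\hat u)\le\gamma,\qquad\mathrm{Rec}(\hat u)\ge\mathrm{Rec}^*(\hat\alpha-\varepsilon)-\frac{8\varepsilon}{\pi_0},\qquad\hat\alpha\ge\frac\gamma\kappa-3\varepsilon.$$
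*In particular,*
$$\mathrm{Rec}(\hat u)\ge\mathrm{Rec}^*\Big(\frac\gamma\kappa\Big)-\frac{4\kappa\varepsilon}{\gamma}-\frac{8\varepsilon}{\pi_0},\qquad\text{where }\kappa\le K.\tag{4}$$

For $K=1$, we have $\kappa=1$, which is the phenomenon found by Blanchard et al. (2010). For larger $K$, the factor can still be small. Suppose that some ordinary classifier has class-specific errors at most $e<1/2$ and that $\mathcal H$ contains the unions of its decision regions. Then $\sigma_\emptyset\ge1-2e$, so 90% accuracy on every class gives $\kappa\le1.25$ for any $K$. If this accuracy is reached only after merging $r$ confusable classes into one, then $\kappa\le1.25(r+1)$.

To isolate the effect of non-identifiability, consider the *population setting*. Here $P_1,\ldots,P_K$ and $Q$ are known and replace their empirical versions, $\mathcal H$ contains all detectors, and $\varepsilon=0$.

**Theorem 2.** *In the population setting, let $\alpha,\gamma\in(0,1)$.*

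*(1) The detector $\hat u$ has level at most $\gamma$ and satisfies $\mathrm{Rec}(\hat u)\ge\mathrm{Rec}^*(\hat\alpha)\ge\mathrm{Rec}^*(\gamma/\kappa)$ in every compatible model. If $\alpha>\hat\alpha$, no detector of level at most $\gamma$ attains $\mathrm{Rec}^*(\alpha)$ in every compatible model.*

*(2) For every $K\ge1$,*
$$\sup_{\mathcal X,P_1,\ldots,P_K,Q}\ \ \inf_{u:\,\mathrm{Lev}(u)\le\gamma}\ \ \sup_{\text{compatible models}}\big[\mathrm{Rec}^*(\alpha)-\mathrm{Rec}(u)\big]_+=\Big[1-\frac{\gamma}{\min\{K\alpha,1\}}\Big]_+ .$$

Statement (1) says that Problem (2) attains the best factor on each instance. Statement (2) says that the oracle can always be matched if and only if $\gamma\ge K\alpha$.

The theorem also reconciles size with recall. Suppose that $(\kappa+1)\alpha<1$. In (3), let $\phi_0$ minimize the size at error $\alpha$, and use $\hat u$ with $\gamma=\kappa\alpha$. The result has class-specific errors at most $(\kappa+1)\alpha$. In both size and OOD recall, it is at least as good as *every* set-valued classifier with errors at most $\alpha$, including those built with knowledge of $P_0$. Indeed, the probability that such a classifier returns the empty set is a detector of level at most $\alpha$.

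The next theorem gives lower bounds for learning rules. Call a rule *$\gamma$-valid* if its output $u$ satisfies $\mathbb E[P_ku]\le\gamma$ for all $k$ in every model. A rule that has level at most $\gamma$ with probability $1-\delta$ is $(\gamma+\delta)$-valid.

**Theorem 3.** *Let $\alpha,\gamma\in(0,1)$. In (1) and (2), the oracle is unrestricted and the sample sizes are arbitrary.*

*(1) For each $\zeta\in(0,1)$, there are $K$ models with the same $P_1,\ldots,P_K,Q,\pi_0$ and with $\mathrm{Rec}^*(\alpha)=1$, such that every $\gamma$-valid rule has expected recall at most $(1+\zeta)\gamma/\min\{K\alpha,1\}$ in one of them.*

*(2) Let $K\ge2$, $\alpha\le1/K$, and $\sigma\in(0,1]$. If a $\gamma$-valid rule has expected recall at least $\mathrm{Rec}^*(\alpha)$ in all models with $\sigma_\emptyset=\sigma$, then*
$$\frac\gamma\alpha\ge\frac{K}{1+(K-1)\sigma}\ge\frac12\min\Big\{K,\frac1\sigma\Big\}.$$

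*(3) For all $K$, $n$, and $\pi_0\in(0,1/2]$, there is a class $\mathcal H$ of VC dimension at most $2$ such that every $\gamma$-valid rule satisfies, in some model with OOD proportion $\pi_0$,*
$$\mathbb E\big[\mathrm{Rec}^*(\alpha)-\mathrm{Rec}(u)\big]\ge\frac{1-\gamma}{2}\min\Big\{1,\ \frac{1-\gamma}{\pi_0}\sqrt{\frac{\alpha}{8n}}\Big\}.$$

The hard models in (1) have similar normal classes and a rare OOD class. Statement (2) shows that the factor $\min\{K,1/\sigma\}$ is optimal within a factor of two, and that $1/\sigma$ is exact as $K\to\infty$. Statement (3) shows that the dependence $1/(\pi_0\sqrt n)$ in (4) is necessary.

**Theorem 4.** *Suppose that Assumptions 1 and 2 hold.*

*(1) Put $\kappa_\eta=(1+\eta)^2(K+1)$, and run the spanner algorithm with $\alpha=\gamma/\kappa_\eta-\vartheta$, assumed nonnegative. It makes $\mathcal O(TK^2\eta^{-1}\log(K+1))$ solver calls. With probability at least $1-\delta$, we have $\mathrm{Lev}(\hat u_T)\le\gamma$ and*
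$$\mathrm{Rec}(\hat u_T)\ge\mathrm{Rec}^*\Big(\frac{\gamma}{\kappa_\eta}-2\vartheta\Big)-\frac{16(K+1)^2}{\eta}\Big(\frac{6\vartheta}{\pi_0}+\frac1T\Big).$$

*(2) Suppose that $2\vartheta\le\gamma$. Let $\tilde u$ maximize $\hat Qu$ over $u\in\mathcal C_2$ subject to $\hat P_ku=\gamma-2\vartheta$ for all $k$. With probability at least $1-\delta$, we have $\mathrm{Lev}(\tilde u)\le\gamma$ and*
$$\mathrm{Rec}(\tilde u)\ge\mathrm{Rec}^*(\gamma\sigma_\emptyset-8\vartheta)-\frac{8\vartheta}{\pi_0}.$$

Given the solver, the factor in (1) can thus be brought arbitrarily close to one more than the worst-case optimum. For separated classes, (2) attains the factor $1/\sigma_\emptyset$ with a single equality-constrained problem.

## 5 Examples

We compare three objectives on two exactly solvable examples in the population setting. In both, $K=2$, $0<2\alpha<\gamma\le1/2$, $\pi_1=\pi_2$, $0<\pi_0<\alpha\pi_2$, and $P_0=\delta_a$. Rejecting only the point $a$ will have level $\alpha$, so $\mathrm{Rec}^*(\alpha)=1$. By Theorem 2, Problem (2) then has recall $1$ already at level $2\alpha$.

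**Minimizing the Prediction Set Size.** On four points, let
$$P_1=\alpha\delta_a+\gamma\delta_c+(1-\alpha-\gamma)\delta_{s_1},\qquad P_2=\gamma\delta_c+(1-\gamma)\delta_{s_2}.$$
Let $e_k(x)$ be the probability of omitting label $k$ at $x$. A size minimizer maximizes $Qe_k$ subject to $P_ke_k\le\gamma$ for each $k$. The ratio $Q/P_1$ equals $\pi_1+\pi_2$ at $c$, $\pi_1+\pi_0/\alpha$ at $a$, and $\pi_1$ at $s_1$. The first is strictly the largest, so the whole error budget is spent at $c$, and $e_1(a)=0$.

Hence the population target of BCOPS, GPS, and DeepGPS has recall $0$, however large $\gamma/\alpha$ is. In contrast, (3) with a size minimizer at error $\gamma-2\alpha$ and $\hat u$ at level $2\alpha$ has errors at most $\gamma$ and recall $1$. Its size exceeds the minimum by at most $2\cdot2\alpha(\pi_1+\pi_2)\le4\alpha$.

**Maximizing the Rejected Target Mass.** The direct extension of Blanchard et al. (2010) maximizes $Qu$ subject to $\mathrm{Lev}(u)\le\gamma$. Let $P_1=\alpha\delta_a+(1-\alpha)\delta_c$ and $P_2=\delta_c$. Write $u(c)=\gamma-t$ with $t\ge0$. The constraint for class 1 gives $u(a)\le\gamma+t(1-\alpha)/\alpha$, and so
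$$Qu=\pi_1P_1u+\pi_2u(c)+\pi_0u(a)\le\gamma-t\big(\pi_2-\pi_0(1-\alpha)/\alpha\big).$$
The unique maximizer is $u\equiv\gamma$, which is random guessing. Thus neither of these two objectives matches the oracle within any finite factor.

## 6 Conclusion

Under label shift with unlabeled target data, an oracle-relative guarantee on OOD recall needs no assumption on the OOD distribution. The worst-case price is a factor of exactly $K$ in the class-specific level, and it is smaller when the normal classes are separated. The guarantee can be attached to an existing set-valued classifier by reserving part of its error budget.

Several questions remain. We do not know whether the factor $K$, or the best factor on each instance, can be reached with polynomially many solver calls. We have not shown that the bound $(|D|+1)/\sigma_D$ is tight when $|D|$ and $1/\sigma_D$ are both large, nor that the estimation errors have the best dependence on $K$. Lastly, the solver can only be approximated for deep networks, and we have not evaluated the detectors empirically.

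## Appendix

## A Proof of Theorems

We first define unions of detectors and prove three lemmas.

**Definition 1.** *Write $\psi\in\mathcal C_m$ and $\psi'\in\mathcal C_l$ as finite mixtures $\sum_iw_if_i$ and $\sum_jw'_jf'_j$ of maxima of members of $\mathcal H$. For these fixed representations, their union is*
$$\psi\oplus\psi':=\sum_{i,j}w_iw'_j\max(f_i,f'_j)\in\mathcal C_{m+l}.$$
*It satisfies $\max(\psi,\psi')\le\psi\oplus\psi'\le\psi+\psi'$. In the population setting, we take $\psi\oplus\psi'=\max(\psi,\psi')$.*

**Remark 2.** *Call $(\hat Qu,\hat P_1u,\ldots,\hat P_Ku)$ the profile of $u$. The profiles of $\mathcal H$, of $\mathcal C_m$, and of $\mathrm{conv}\{\psi\oplus g:g\in\mathcal H\}$ form compact sets. For samples, this holds because the restriction of $\mathcal H$ to the sample is compact, and continuous images and finite-dimensional convex hulls preserve compactness. In the population setting, it follows from weak-star compactness in $L^\infty(Q+\sum_kP_k)$.*

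**Lemma 1.** *Fix $m\ge1$. Put $\Lambda=(1+\eta)(K+1)$ and $\mathcal W=\{\Phi'(\Lambda g)\psi:g,\psi\in\mathcal C_1\}$. With probability at least $1-\delta$, every $M\in\{Q,P_1,\ldots,P_K\}$ satisfies*
$$\sup_{u\in\mathcal C_m}|\hat Mu-Mu|\le m\vartheta,\qquad\sup_{f\in\mathcal W}|\hat Mf-Mf|\le4\beta\Lambda\vartheta.$$

*Proof.* Recall that $\mathfrak R_N(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}N^{-1}\sum_i\xi_if(X_i)$ with independent random signs $\xi_i$. It is unchanged by negation and by convex hulls, it is subadditive under sums, and an $L$-Lipschitz map multiplies it by at most $L$. For a class with values in $[0,B]$, each one-sided uniform deviation is at most $2\mathfrak R_N(\mathcal F)+B\sqrt{\log(1/\delta')/(2N)}$ with probability at least $1-\delta'$ (Mohri et al., 2018, Theorem 3.3 and Lemma 5.7).

The identity $\max(f,g)=(f+g+|f-g|)/2$ gives $\mathfrak R_N(\mathcal C_m)\le m\mathfrak R_N(\mathcal H)$.

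For $\mathcal W$, let $\omega=\Phi'(\Lambda g)$, which is a $\beta\Lambda$-Lipschitz function of $g$ with values in $[0,2]$. Write $\omega\psi=(\omega+\psi)^2/4-(\omega-\psi)^2/4$. The map $t\mapsto t^2/4$ is $\frac32$-Lipschitz on $[0,3]$ and $1$-Lipschitz on $[-1,2]$. Since $\beta\Lambda\ge4$,
$$\mathfrak R_N(\mathcal W)\le\tfrac52(\beta\Lambda+1)\mathfrak R_N(\mathcal H)\le4\beta\Lambda\mathfrak R_N(\mathcal H).$$
Take $\delta'=\delta/(4(K+1))$ and a union bound over two classes, two sides, and $K+1$ samples. $\square$

If all $K+1$ deviations at a function $f$ are at most $x$, then Assumption 1 gives
$$|\hat L_\pi f-\pi_0P_0f|\le2x.\tag{5}$$

**Lemma 2.** *Let $Z\subset\mathbb R^d$ be nonempty, compact, and convex. Consider a family of closed half-spaces with a common point in $\mathbb R^d$. If every $d$ or fewer of them have a common point in $Z$, then all of them do.*

*Proof.* Helly's theorem states that finitely many convex sets in $\mathbb R^d$ intersect if every $d+1$ or fewer of them intersect. Apply it to $Z$ together with finitely many of the half-spaces. A subcollection that omits $Z$ has a common point by the first hypothesis. A subcollection of at most $d+1$ sets that includes $Z$ has one by the second. Compactness of $Z$ extends the conclusion to the whole family. $\square$

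The next lemma enlarges a detector until the separated classes have equal rejection rates. Let $\hat\sigma_D\in[0,1]$ be defined as $\sigma_D$, with $\hat P_k$ in place of $P_k$.

**Lemma 3.** *Let $D\subset[K]$ and $\nu\in[0,1]$. If $\psi\in\mathcal C_m$ satisfies $\max_k\hat P_k\psi\le\nu\hat\sigma_D$, then some $u\in\mathcal C_{m+1}$ with $u\ge\psi$ satisfies*
$$\hat P_ku=\nu\quad(k\notin D),\qquad\hat P_ku\le\nu\quad(k\in D).\tag{6}$$

*Proof.* Let $\mathcal U=\mathrm{conv}\{\psi\oplus g:g\in\mathcal H\}\subset\mathcal C_{m+1}$. Its members dominate $\psi$, and it contains $\psi$ and $1$. Suppose that none of them satisfies (6). Strict separation of a compact convex set from a closed convex set gives $c\in\mathbb R^K$ with
$$\max_{u\in\mathcal U}\sum_kc_k\hat P_ku<\inf\{c\cdot p:\ p_k=\nu\ (k\notin D),\ p_k\le\nu\ (k\in D)\}.$$
The infimum is therefore finite. This forces $c_k\le0$ for $k\in D$, and the infimum equals $\nu\sum_kc_k$.

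Put $a_+=\sum_k[c_k]_+$ and $a_-=\sum_k[-c_k]_+$. Write $\sum_kc_k\hat P_k=a_+M-a_-M'$, where $M$ mixes the $\hat P_k$ with $c_k>0$ and $M'$ mixes those with $c_k<0$. A term with coefficient zero is omitted. Then
$$a_+Mu-a_-M'u<\nu(a_+-a_-)\qquad\text{for all }u\in\mathcal U.\tag{7}$$
If $a_+\ge a_-$, then $u=1$ contradicts (7). If $a_+=0<a_-$, then $u=\psi$ does, since $M'\psi\le\nu$.

In the remaining case, $0<a_+<a_-$. The set $I=\{k:c_k>0\}$ is admissible in the definition of $\hat\sigma_D$, so some $g\in\mathcal H$ has $Mg-M'g\ge\hat\sigma_D$. Take $u=(1-\nu)\psi+\nu(\psi\oplus g)$, which satisfies $\nu g\le u\le\psi+\nu g$. Then
$$\begin{aligned}a_+Mu-a_-M'u&\ge\nu\big(a_+Mg-a_-M'g-a_-\hat\sigma_D\big)\\&=\nu\big(a_-(Mg-M'g-\hat\sigma_D)-(a_--a_+)Mg\big)\ \ge\ \nu(a_+-a_-),\end{aligned}$$
which again contradicts (7). $\square$

**Proof of Theorem 1**: The proof has three parts.

i) *Feasibility.* Fix $D\subset[K]$, and put
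$$\nu=\gamma-\varepsilon,\qquad m=\min\{|D|+1,K\},\qquad\alpha=\nu\hat\sigma_D/m.$$
We show that this $\alpha$ is feasible in (2). For each $b\in\hat{\mathcal B}$, let $\psi_b$ maximize $\hat L_b$ over $\hat{\mathcal C}(\alpha)$, and put $c_b=\hat L_b\psi_b-4\varepsilon\le1$. Say that $u$ *serves* $b$ if $\hat L_bu\ge c_b$. By the definition of $\hat{\mathcal B}$, every $u\in\mathcal C_{K+1}$ with $u\ge\psi_b$ serves $b$. We need one $u$ of empirical level at most $\nu$ that serves all $b$.

First let $D=[K]$, so that $\alpha=\nu/K$. Let $Z\subset\mathbb R^{K+1}$ be the set of profiles $(q,p)$ of $\mathcal C_{K+1}$. Consider the half-spaces
$$\{q-b\cdot p\ge c_b\}\quad(b\in\hat{\mathcal B}),\qquad\{p_k\le\nu\}\quad(k\in[K]).$$
All of them contain $(1,0,\ldots,0)$. Take at most $K+1$ of them.

- If none is of the second kind, the profile of $u=1$ lies in all of them.
- Otherwise, at most $K$ are of the first kind. The union of the corresponding $\psi_b$, taken to be $0$ if there are none, serves each of these $b$ and has empirical level at most $K\alpha=\nu$.

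Lemma 2 now gives the required $u$.

Next let $D\ne[K]$, so that $m=|D|+1\le K$. Let $\mathcal E$ be the set of $u\in\mathcal C_{K+1}$ satisfying (6). It contains the constant $\nu$. Let $Z\subset\mathbb R^m$ consist of the vectors $(\hat Qu,(\hat P_ku)_{k\in D})$ with $u\in\mathcal E$; this set is compact and convex. A member of $\mathcal E$ serves $b$ exactly when its vector lies in the half-space
$$\Big\{q-\sum_{k\in D}b_kp_k\ge c_b+\nu\sum_{k\notin D}b_k\Big\}.$$
All these half-spaces contain $(2,0,\ldots,0)$. Given at most $m$ of them, the union of the corresponding $\psi_b$ lies in $\mathcal C_m$ and has empirical level at most $m\alpha=\nu\hat\sigma_D$. By Lemma 3, it is dominated by a member of $\mathcal E$, which serves each of these $b$. Lemma 2 again gives the required $u$.

ii) *Attainment.* The function $\ell_b(\alpha)=\max_{\psi\in\hat{\mathcal C}(\alpha)}\hat L_b\psi$ is nondecreasing and satisfies $\ell_b(t\alpha)\ge t\ell_b(\alpha)$ for $t\in[0,1]$. Hence it is lower semicontinuous. The feasible pairs consisting of $\alpha$ and a profile therefore form a nonempty compact set. Thus (2) has a solution, and
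$$\hat\alpha\ge\max_{D\subset[K]}\frac{(\gamma-\varepsilon)\hat\sigma_D}{\min\{|D|+1,K\}}.\tag{8}$$

iii) *Estimation.* Work on the event of Lemma 1 with $m=K+1$, where all deviations on $\mathcal C_{K+1}$ are at most $\varepsilon$. Then $\mathrm{Lev}(\hat u)\le\gamma$. Also $\hat\sigma_D\ge\sigma_D-2\varepsilon$, so $(\gamma-\varepsilon)\hat\sigma_D\ge\gamma\sigma_D-3\varepsilon$, and (8) gives $\hat\alpha\ge\gamma/\kappa-3\varepsilon$.

For $u\ge v$ in $\mathcal C_{K+1}$, inequality (5) gives $\hat L_\pi u-\hat L_\pi v\ge\pi_0P_0(u-v)-4\varepsilon\ge-4\varepsilon$. Hence $\pi\in\hat{\mathcal B}$. Any $\psi\in\mathcal C_1$ with $\mathrm{Lev}(\psi)\le\hat\alpha-\varepsilon$ belongs to $\hat{\mathcal C}(\hat\alpha)$, and so
$$\pi_0P_0\hat u\ge\hat L_\pi\hat u-2\varepsilon\ge\hat L_\pi\psi-6\varepsilon\ge\pi_0P_0\psi-8\varepsilon.$$
Taking the supremum over $\psi$ proves the recall bound, which is trivial if $\hat\alpha<\varepsilon$. Finally, (1) gives $\mathrm{Rec}^*(\gamma/\kappa-4\varepsilon)\ge\mathrm{Rec}^*(\gamma/\kappa)-4\kappa\varepsilon/\gamma$, and (4) follows. $\square$

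The lower bounds on the factor rest on the following construction.

**Lemma 4.** *For any $s,\tau\in(0,1]$, there are $K$ models on $\{0,1,\ldots,K\}$ with the same $P_1,\ldots,P_K,Q,\pi_0$ and with $P_0=\delta_j$ in model $j\in[K]$, such that*
$$\mathrm{Lev}(\mathbb 1_{\{j\}})=\frac{\tau(1+(K-1)s)}{K},\qquad\min_{j\in[K]}u(j)\le\frac{\mathrm{Lev}(u)}{\tau}\quad\text{for every detector }u.$$
*If $K\ge2$ and $\mathcal H$ contains all detectors, then $\sigma_\emptyset=\tau s$.*

*Proof.* Let $U$ be uniform on $[K]$. Define
$$\bar P=(1-\tau)\delta_0+\tau U,\qquad P_k=\bar P+\tau s(\delta_k-U),\qquad Q=(1-\pi_0)\bar P+\pi_0U.$$
Then $\bar P$ is the average of the $P_k$. Choose $\pi_0>0$ so small that $t=\pi_0/(\tau s)$ satisfies $(K-1)t\le1-\pi_0$. In model $j$, set
$$\pi_k=\frac{1-\pi_0+t}{K}-t\,\mathbb 1\{k=j\}.$$
These proportions are nonnegative and sum to $1-\pi_0$. Moreover,
$$\sum_{k=1}^K\pi_kP_k+\pi_0\delta_j=(1-\pi_0)\bar P-t(P_j-\bar P)+\pi_0\delta_j=Q.$$
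The level of $\mathbb 1_{\{j\}}$ is $P_j(\{j\})$, which has the stated value. Every detector satisfies $\tau\,Uu\le\bar Pu\le\mathrm{Lev}(u)$, which gives the second claim. Lastly, mixtures of disjoint groups of classes differ by $\tau s$ times the difference of two mutually singular distributions. $\square$

Given $\zeta\in(0,1)$, take $s=\zeta/K$ and $\tau=\min\{K\alpha,1\}/(1+(K-1)s)$. Then $\mathrm{Lev}(\mathbb 1_{\{j\}})\le\alpha$, so
$$\mathrm{Rec}^*(\alpha)=1\ \text{ in each model},\qquad\min_{j\in[K]}u(j)\le\frac{(1+\zeta)\,\mathrm{Lev}(u)}{\min\{K\alpha,1\}}.\tag{9}$$

**Proof of Theorem 2**: In the population setting, $\hat{\mathcal B}$ is the set of $b$ for which $Q-\sum_kb_kP_k$ is a nonnegative measure. If $\sum_kb_k=1$, this measure is zero and imposes no constraint. The remaining $b$ correspond exactly to the compatible models, and for them the measure is $\pi_0P_0$. Thus $(\alpha,u)$ is feasible in (2) if and only if $\mathrm{Lev}(u)\le\gamma$ and $\mathrm{Rec}(u)\ge\mathrm{Rec}^*(\alpha)$ in every compatible model. Parts (i) and (ii) of the preceding proof are deterministic and apply here by Remark 2. They give $\hat\alpha\ge\gamma/\kappa$, which proves Statement (1).

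For the upper bound in Statement (2), first suppose that $K\alpha\ge1$. The constant detector $\gamma$ then loses at most $1-\gamma$. If $K\alpha<1$, Statement (1) and inequality (1) give
$$\mathrm{Rec}(\hat u)\ge\mathrm{Rec}^*(\gamma/K)\ge\min\{1,\gamma/(K\alpha)\}\,\mathrm{Rec}^*(\alpha),$$
so the loss is at most $[1-\gamma/(K\alpha)]_+$. The lower bound follows from (9) as $\zeta\to0$. $\square$

**Proof of Theorem 3**: The data have the same distribution in the $K$ models of Lemma 4. Hence the averaged output $\bar u(x)=\mathbb E[u(x)]$ of a $\gamma$-valid rule is a single detector of level at most $\gamma$, and the expected recall in model $j$ is $\bar u(j)$. Statement (1) follows from (9).

For Statement (2), use Lemma 4 with $\tau=1$ and $s=\sigma$. Put $r=K\alpha/(1+(K-1)\sigma)\le1$. The detector $r\mathbb 1_{\{j\}}$ has level $\alpha$ and has recall $r$ in model $j$. Since $\min_j\bar u(j)\le\gamma$, matching the oracle requires $\gamma\ge r$. The last inequality of the statement follows from $1+(K-1)\sigma\le2\max\{1,K\sigma\}$.

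For Statement (3), put $J=\lceil1/\alpha\rceil\le2/\alpha$ and $\mathcal X=\{0,\ldots,J\}$. Let every normal class be the uniform distribution $U$ on $[J]$. Let $\mathcal H$ consist of $0$, $1$, and the functions $\mathbb 1_{\{0,j\}}$, $j\in[J]$; this class shatters no three points. Set
$$\rho=\min\Big\{1,\ \frac{1-\gamma}{\pi_0}\sqrt{\frac{\alpha}{8n}}\Big\}.$$
In model $j$, take $P_0=(1-\rho)\delta_0+\rho\delta_j$, so that $\mathrm{Rec}^*(\alpha)=1$, and call the target $Q_j$. Let $\bar Q$ be the target of the reference model $P_0=(1-\rho)\delta_0+\rho U$.

Since $Q_j-\bar Q=\pi_0\rho(\delta_j-U)$ and $\bar Q\ge U/2$, we have
$$\mathrm{KL}(Q_j\|\bar Q)\le\chi^2(Q_j\|\bar Q)\le2J\pi_0^2\rho^2.$$
By Pinsker's inequality, the total variation distance between the two laws of the data is at most $\pi_0\rho\sqrt{2n/\alpha}\le(1-\gamma)/2$. Validity in the reference model then gives
$$\frac1J\sum_{j=1}^J\mathbb E_j[u(j)]\le\gamma+\frac{1-\gamma}{2}.$$
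The expected loss in model $j$ is at least $\rho(1-\mathbb E_j[u(j)])$, which is at least $\rho(1-\gamma)/2$ for some $j$. $\square$

**Proof of Theorem 4**: We prove Statement (1) in four parts and then turn to Statement (2).

i) *Solver calls.* Awerbuch & Kleinberg (2008) prove the following. Let $S$ be a compact set spanning $\mathbb R^d$ and let $C>1$. With $\mathcal O(d^2\log_C(d+1))$ linear optimizations over $S$, one can find $d$ points of $S$ such that every point of $S$ is their linear combination with coefficients in $[-C,C]$.

A linear optimization over $S=v_t(\hat{\mathcal C}(\alpha))$ is one solver call. To find the span of $S$, repeatedly optimize in both signs of a direction orthogonal to all points and annihilators of $S$ found so far. Each step yields a new independent point or a new annihilator, so $K+1$ steps suffice. Apply the cited result within this span with $C=1+\eta$, and pad the spanner with zeros.

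ii) *Level.* Work on the event of Lemma 1 with $m=1$. The set $\hat{\mathcal C}(\alpha)$ is convex and contains $0$, so $y_t/\Lambda$ and $z_t/\Lambda$ belong to it for all $t$. Since $\Phi(x)\le(1+\eta)x$,
$$P_k\hat u_T\le(1+\eta)\Lambda(\alpha+\vartheta)=\gamma.$$

iii) *Quality of the direction.* Fix $\psi\in\mathcal C_1$ with $\mathrm{Lev}(\psi)\le\alpha-\vartheta$, so that $\psi\in\hat{\mathcal C}(\alpha)$. If there is no such $\psi$, the recall bound is trivial. The functions $\omega_t\psi$ and $\omega_t\psi_{t,i}$ belong to $\mathcal W$. On this class, $\hat L_\pi$ is within $\Delta=8\beta\Lambda\vartheta$ of $\pi_0P_0$ by (5).

The quantity $\hat L_\pi(\omega_t\psi)$ is a linear function of $v_t(\psi)$. The spanner property therefore gives $\hat L_\pi(\omega_t\psi)=\sum_ic_i\hat L_\pi(\omega_t\psi_{t,i})$ with $|c_i|\le1+\eta$. Since $P_0(\omega_t\psi_{t,i})\ge0$,
$$\pi_0P_0(\omega_t\psi)\le\Delta+\sum_i|c_i|\big(\pi_0P_0(\omega_t\psi_{t,i})+\Delta\big)\le\pi_0P_0(\omega_ty_t)+(1+\Lambda)\Delta.$$
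As $\Lambda\ge2$, it follows that
$$P_0(\omega_ty_t)\ge P_0(\omega_t\psi)-\xi,\qquad\xi:=12\beta\Lambda^2\vartheta/\pi_0.\tag{10}$$

iv) *Convergence.* Define $G(z)=P_0\Phi(z)$ and $\tau_t=2/(t+2)$. The derivative $\Phi'$ is $\beta$-Lipschitz and $|y_t-z_t|\le\Lambda$. Using this, then (10), and then the concavity of $\Phi$, we obtain
$$\begin{aligned}G(z_{t+1})&\ge G(z_t)+\tau_tP_0\big(\omega_t(y_t-z_t)\big)-\tfrac12\beta\Lambda^2\tau_t^2\\&\ge G(z_t)+\tau_t\big(P_0(\omega_t(\psi-z_t))-\xi\big)-\tfrac12\beta\Lambda^2\tau_t^2\\&\ge G(z_t)+\tau_t\big(G(\psi)-G(z_t)-\xi\big)-\tfrac12\beta\Lambda^2\tau_t^2.\end{aligned}$$
Thus $g_t=G(\psi)-G(z_t)-\xi$ satisfies $g_{t+1}\le(1-\tau_t)g_t+\beta\Lambda^2\tau_t^2/2$. Since $\tau_0=1$, we have $g_1\le\beta\Lambda^2/2$. Induction with $(t+1)/(t+2)^2\le1/(t+3)$ gives $g_t\le2\beta\Lambda^2/(t+2)$ for all $t\ge1$.

Concavity and $\Phi(1)=1$ imply $\Phi(x)\ge x$ on $[0,1]$, so $G(\psi)\ge P_0\psi$. Therefore
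$$\mathrm{Rec}(\hat u_T)=G(z_T)\ge P_0\psi-\beta\Lambda^2\Big(\frac{12\vartheta}{\pi_0}+\frac2T\Big).$$
Taking the supremum over $\psi$ and using $\beta\Lambda^2\le8(K+1)^2/\eta$ proves Statement (1).

For Statement (2), put $\nu=\gamma-2\vartheta$. The constant $\nu$ is feasible, so $\tilde u$ exists by Remark 2. Work on the event of Lemma 1 with $m=2$. Then $\mathrm{Lev}(\tilde u)\le\gamma$ and $\nu\hat\sigma_\emptyset\ge\gamma\sigma_\emptyset-6\vartheta$.

Any $\psi\in\mathcal C_1$ with $\mathrm{Lev}(\psi)\le\gamma\sigma_\emptyset-8\vartheta$ thus has empirical level at most $\nu\hat\sigma_\emptyset$. Lemma 3 with $D=\emptyset$ gives a feasible $u\ge\psi$. Both $u$ and $\tilde u$ have all empirical class rejection rates equal to $\nu$, and $\hat Q\tilde u\ge\hat Qu$. Hence $\hat L_\pi\tilde u\ge\hat L_\pi u$. Two applications of (5) give
$$P_0\tilde u\ge P_0u-\frac{8\vartheta}{\pi_0}\ge P_0\psi-\frac{8\vartheta}{\pi_0},$$
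and taking the supremum over $\psi$ completes the proof. $\square$
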